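# Optimal Stationary Pairs in Stochastic LQ Control: An Exact Error Bound and Super-Exponential Polynomial Chaos Approximation for Regular Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary optimization problem of discrete-time linear–quadratic control for stabilizable systems with i.i.d. square-integrable disturbances. Under detectability, its solution is known to be unique in distribution, and truncating its polynomial chaos expansion after $p$ disturbances gives an exponentially small error. We strengthen both statements.

First, uniqueness holds if and only if a frequency-domain constant $\kappa$ is positive. In that case, the supremal Wasserstein distance from an $\varepsilon$-optimal stationary pair to the optimal one is exactly $\sqrt{\varepsilon/\kappa}$.

Second, suppose that the disturbance has a polynomially decaying characteristic function and satisfies a mild moment bound. Then changing the coefficients of the truncated expansion, without enlarging its basis, reduces the error to $O(\exp(-cp^{1+1/\nu}))$. The integer $\nu$ is determined by the closed loop and is at most the state dimension. The exponent is optimal among affine functions of $p$ disturbances if the expansion does not terminate, the system matrices and weights are rational, and the disturbance is scalar and uniform, beta or gamma distributed.

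## 1. Introduction

For linear systems with additive disturbances, the Linear–Quadratic Regulator (LQR) drives the state to a stationary distribution (Åström, 1970). This distribution solves a Stationary Optimization Problem (SOP). Continuous-time versions of this problem have been studied with indefinite weights (Mei et al., 2020) and mean-field terms (Bayraktar & Jian, 2025).

In discrete time, Schießl et al. (2023) prove uniqueness of the optimal state distribution by means of a strict dissipation inequality. Ou et al. (2023, Theorem 2) show, for stabilizable and detectable systems, that the optimal state-input distribution is unique and is the limit of the infinite-horizon optimal trajectory. Strict dissipativity also forces nearly optimal state distributions to be close to the optimal one, but these works do not determine the best such bound.

For non-Gaussian disturbances, the optimal stationary pair is in general an infinite series. Polynomial Chaos Expansions (PCE), see Wiener (1938) and Xiu & Karniadakis (2002), provide finite representations of it. Ou et al. (2023, Lemma 6) truncate the series and show, for a diagonalizable closed loop, that $O(\ln(1/\delta))$ terms give Wasserstein accuracy $\delta$. Barrera et al. (2025) obtain related ergodicity bounds for general Schur stable autoregressions. In a different setting, Deshpande & Bhattacharya (2026) adjust PCE coefficients so that two moments are exact. To our knowledge, no super-exponential rate in the basis of Ou et al. has been established.

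This paper makes three contributions.

(i) We give a necessary and sufficient condition for uniqueness in the SOP and determine exactly how far an $\varepsilon$-optimal stationary pair can lie from the solution (Theorem 1). The case $\varepsilon=0$ contains the uniqueness theorem of Ou et al.

(ii) For disturbances with polynomial Fourier decay and moderate moment growth, we show that $O((\ln(1/\delta))^{\nu/(\nu+1)})$ terms of the same basis suffice (Theorem 2). This holds for every stable closed-loop matrix, and uniformly in time for the accumulated disturbance along the closed-loop trajectory.

(iii) We prove a matching lower bound for scalar disturbances that are gamma distributed, or sub-Gaussian but not Gaussian (Theorem 3). It applies to non-terminating expansions under an eigenvalue separation condition, which is automatic for rational data. For non-terminating expansions we also show that truncation is never super-exponential, and that no choice of coefficients is super-exponential if the disturbance has an atom.

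Section 2 fixes the setting and Section 3 treats the SOP. Sections 4 and 5 contain the upper and lower approximation bounds. Section 6 works out an example, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Problem Statement

Consider the system
$$X_{k+1}=AX_k+BU_k+EW_k,\qquad X_0=X_{\rm ini},\tag{1}$$
with state, input and disturbance dimensions $n_x,n_u,n_w\ge1$. All random variables are square integrable. The $W_k$ are independent copies of $W$ and are independent of $X_{\rm ini}$. We write $\Sigma$ for the covariance of $W$ and $\tilde W=W-\mathbb E[W]$.

The Euclidean norm is $|\cdot|$. For random vectors we set $\|Z\|_Q^2=\mathbb E[Z^\top QZ]$ and $\|Z\|=\|Z\|_I$. The Wasserstein distance $\mathcal W_2(Z,Z')$ is the minimum of $\|Z-Z'\|$ over all couplings, and $\varphi_Z$ is the characteristic function of $Z$. The stage cost is
$$\ell(X,U)=\|X\|_Q^2+\|U\|_R^2 .$$
We always assume that $Q\succeq0$, $R\succ0$, and that $(A,B)$ is stabilizable. Positive constants $c,C$ depend only on the system, the weights and the law of $W$, and may change from line to line.

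**Definition 1 (Stationary pair; Ou et al., 2023).** A pair $Z=(X,U)$ is stationary if $AX+BU+EW$ has the same distribution as $X$ when $W$ is independent of $Z$.

The input need not be a function of the state. The SOP is
$$\min\ \ell(Z)\quad\text{over all stationary pairs }Z,\tag{2}$$
where pairs with the same distribution are identified. We attach to it the constant
$$\kappa=\min\big\{x^*Qx+u^*Ru:\ |z|=1,\ zx=Ax+Bu,\ |x|^2+|u|^2=1\big\},\tag{3}$$
with complex $z,x,u$. Frequency-domain quantities of this kind are classical in LQ theory (Willems, 1971). Since $R\succ0$, we have $\kappa=0$ exactly when $(A,Q^{1/2})$ has an unobservable eigenvalue on the unit circle. Detectability therefore implies $\kappa>0$.

### 2.2. Recap—The Stabilizing LQR

Let $\kappa>0$. Stabilizability and the absence of unobservable eigenvalues on the unit circle imply that the algebraic Riccati equation has a unique stabilizing solution $P$, and that $P\succeq0$ (de Souza et al., 1986). Put
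$$M=R+B^\top PB,\qquad K=-M^{-1}B^\top PA,\qquad\tilde A=A+BK.$$
Then $\tilde A$ is Schur stable, and every pair satisfies
$$\ell(X,U)=\|U-KX\|_M^2+\|X\|_P^2-\|AX+BU\|_P^2.\tag{4}$$

By stabilizability, the equation $x=Ax+Bu+E\,\mathbb E[W]$ is solvable. By (3) with $z=1$, the cost has a unique minimizer $(\bar x,\bar u)$ among its solutions. For $k\in\mathbb N\cup\{\infty\}$ define
$$S_k=\sum_{0\le j<k}\tilde A^jE\tilde W_j,\qquad Z^\diamond=(\bar x+S_\infty,\ \bar u+KS_\infty).\tag{5}$$
Under the feedback $U_k=\bar u+K(X_k-\bar x)$, the state $X_k$ is distributed as $\bar x+\tilde A^k(X_{\rm ini}-\bar x)+S_k$. Hence $Z^\diamond$ is stationary, and the closed-loop pair converges to it in $\mathcal W_2$. Under detectability, this is the infinite-horizon feedback of Ou et al. (2023, Lemma 3).

### 2.3. Polynomial Chaos Expansion

Let $\mathcal A_p$ be the set of random vectors in $\mathbb R^{n_x+n_u}$ of the form $g+\sum_{j<p}G_j\tilde W_j$, with deterministic real $g$ and $G_j$. The best approximation error is
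$$e_p=\inf_{Z\in\mathcal A_p}\mathcal W_2(Z,Z^\diamond).$$
If $W$ has an exact PCE with $L_w$ terms, every element of $\mathcal A_p$ has an exact PCE in the joint basis of Ou et al., which has $1+p(L_w-1)$ terms. In their basic setting $n_w=1$, $L_w=2$, the set $\mathcal A_p$ consists of all PCEs in that basis. Their approximation is the element obtained by replacing $S_\infty$ with $S_p$ in (5).

## 3. Optimal Stationary Solutions

We begin with a standard completion of squares.

**Lemma 1 (Stationary cost).** *Let $\kappa>0$ and $\ell^\star=\ell(\bar x,\bar u)+\operatorname{tr}(PE\Sigma E^\top)$. Every stationary pair satisfies*
$$\ell(X,U)=\ell^\star+\|U-\bar u-K(X-\bar x)\|_M^2 .$$

*Proof.* Put $X'=X-\bar x$ and $U'=U-\bar u$. Their means solve $x=Ax+Bu$. First-order optimality of $(\bar x,\bar u)$ therefore gives $\ell(X,U)=\ell(\bar x,\bar u)+\ell(X',U')$. Stationarity and independence give
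$$\|X'\|_P^2=\|AX'+BU'\|_P^2+\operatorname{tr}(PE\Sigma E^\top).$$
Now apply (4) to $(X',U')$. ∎

**Theorem 1 (Exact error bound for the SOP).** *Problem (2) has exactly one solution in distribution if and only if $\kappa>0$. In that case the solution is $Z^\diamond$, the minimum is $\ell^\star$, and for every $\varepsilon\ge0$*
$$\sup\big\{\mathcal W_2(Z,Z^\diamond):\ Z\text{ stationary},\ \ell(Z)\le\ell^\star+\varepsilon\big\}=\sqrt{\varepsilon/\kappa}.\tag{6}$$

*Proof.* **Step I) Upper bound.** Let $\kappa>0$ and let $Z=(X,U)$ be stationary. Start (1) from the law of $X$. At each time, draw $U_k$ from the conditional law of $U$ given $X=X_k$, and then draw $W_k$ independently. The process $(X_k,U_k,W_k)$ is strictly stationary, so it extends to $k\in\mathbb Z$. Set
$$X_k^s=\bar x+\sum_{j\ge0}\tilde A^jE\tilde W_{k-1-j},\qquad U_k^s=\bar u+K(X_k^s-\bar x).$$
The pair $(X_k^s,U_k^s)$ has the law of $Z^\diamond$. The difference $\Delta_k=(X_k-X_k^s,\,U_k-U_k^s)$ is a stationary process and solves (1) without disturbance. The two $P$-terms in (4) thus cancel for $\Delta_0$, and Lemma 1 yields
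$$\ell(\Delta_0)=\ell(Z)-\ell^\star.$$

By Herglotz's theorem,
$$\mathbb E[\Delta_k\Delta_j^\top]=\int_{|z|=1}z^{k-j}\Phi(z)\,\sigma(dz)$$
for a finite measure $\sigma$ and Hermitian matrices $\Phi(z)\succeq0$. With $\Xi(z)=[\,zI-A,\ -B\,]$, the equation for $\Delta_k$ gives $\int\operatorname{tr}(\Xi\Phi\Xi^*)\,d\sigma=0$. So the range of $\Phi(z)$ lies in $\ker\Xi(z)$ for $\sigma$-almost every $z$. By (3),
$$\ell(\Delta_0)=\int\operatorname{tr}\big(\operatorname{diag}(Q,R)\,\Phi\big)\,d\sigma\ \ge\ \kappa\|\Delta_0\|^2\ \ge\ \kappa\,\mathcal W_2(Z,Z^\diamond)^2 .$$
As $\ell(Z^\diamond)=\ell^\star$, this proves optimality, uniqueness and "$\le$" in (6).

**Step II) Adding an oscillation.** Now let $\kappa\ge0$, and let $(z,x,u)$ attain (3). With $\Theta$ uniform on the unit circle, put
$$Z^o=(X^o,U^o)=\sqrt2\,\operatorname{Re}\big(\Theta\,(x,u)\big).$$
Then $\mathbb E[Z^o]=0$, $\|Z^o\|=1$ and $\ell(Z^o)=\kappa$. Moreover, $AX^o+BU^o=\sqrt2\operatorname{Re}(z\Theta x)$ has the law of $X^o$.

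Let $Z$ be stationary and let $\beta$ be a real random variable, with $Z,\beta,\Theta$ independent. Then $Z+\beta Z^o$ is stationary, and
$$\ell(Z+\beta Z^o)=\ell(Z)+\kappa\|\beta\|^2,\qquad\|Z+\beta Z^o\|^2=\|Z\|^2+\|\beta\|^2 .$$
If $\kappa=0$, any minimizer thus produces minimizers with other second moments. Hence (2) does not have exactly one solution.

**Step III) Sharpness.** Let $\kappa>0$ and $a=\sqrt{\varepsilon/\kappa}$. Let $\beta$ equal $a/\sqrt\eta$ on an event of probability $\eta$ that is independent of $(Z^\diamond,\Theta)$, and $0$ elsewhere. Then $Z^\eta=Z^\diamond+\beta Z^o$ is stationary with cost $\ell^\star+\varepsilon$.

For $b>0$, the function $f_b(v)=\max(|v|-b,0)$ is $1$-Lipschitz. On the chosen event we have $|\beta Z^o|\le f_b(Z^\eta)+b+|Z^\diamond|$. Therefore
$$\mathcal W_2(Z^\eta,Z^\diamond)\ge\|f_b(Z^\eta)\|-\|f_b(Z^\diamond)\|\ge a-\sqrt\eta\,(b+\|Z^\diamond\|)-\|f_b(Z^\diamond)\| .$$
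Let $\eta\to0$ and then $b\to\infty$. ∎

Theorem 2 of Ou et al. (2023) corresponds to $\varepsilon=0$ for detectable systems. The right-hand side of (6) depends neither on $E$ nor on the law of $W$.

## 4. Finite-Dimensional Approximation

### 4.1. Assumptions and the Exponent

Let $\mathcal V$ be the smallest $\tilde A$-invariant subspace containing the range of $E\Sigma^{1/2}$. All $S_k$ take values in $\mathcal V$. Put $\mathcal V_1=\tilde A^{n_x}\mathcal V$. If $\mathcal V_1=\{0\}$, the series (5) terminates and there is nothing to approximate. We therefore impose the following in Sections 4 and 5.

**Assumption 1 (Non-terminating expansion).** $\kappa>0$ and $\mathcal V_1\ne\{0\}$.

The restriction $T$ of $\tilde A$ to $\mathcal V_1$ is invertible. Let $\lambda_1,\dots,\lambda_l$ be its distinct eigenvalues, let $\rho$ be its spectral radius, and put $\theta=(1+\rho)/2$. Then $\|\tilde A^j|_{\mathcal V}\|\le C\theta^j$.

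**Definition 2 (Exponent).** Let $r$ be the rank of the multiplicative group generated by $\lambda_1,\dots,\lambda_l$. Set $\nu=r$ if $T$ is diagonalizable over $\mathbb C$, and $\nu=r+1$ otherwise.

No $\lambda_a$ is a root of unity, so $r\ge1$. Also $r\le l$, and $l<n_x$ in the non-diagonalizable case. Hence $1\le\nu\le n_x$.

For $\alpha\in\mathbb Z^l$ write $\lambda^\alpha=\prod_a\lambda_a^{\alpha_a}$ and $|\alpha|=\sum_a|\alpha_a|$, and let
$$\Lambda_m=\{\lambda^\alpha:\ \alpha\ge0,\ 1\le|\alpha|\le m\}.$$

**Assumption 2 (Regular disturbance).** There are $\beta,C>0$ such that, for all $t\in\mathbb R^{n_w}$ and $m\ge1$,
$$|\varphi_W(t)|\le C\big(1+|\Sigma^{1/2}t|\big)^{-\beta},\qquad\mathbb E|W|^m\le e^{Cm^2}.$$

Gaussian, uniform, beta and gamma distributions satisfy this assumption. So does every vector $W$ with a finite exact PCE in a log-concave germ. Indeed, a polynomial $f$ of degree $d$ in such a germ satisfies
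$$|\mathbb E e^{\mathrm if}|\le C(d)\operatorname{Var}(f)^{-1/(2d)},\qquad\|f\|_{L^m}\le(Cmd)^d\|f\|_{L^2},$$
by Kosov (2016, Theorems 5.1 and 1.2). Apply these bounds to $f=t^\top W$.

### 4.2. Exact Matching of Moments

For i.i.d. vectors $V_j$, the cumulant tensor of order $i$ of $\sum_jD_jV_j$ is $\sum_jD_j^{\otimes i}$ applied to that of $V_0$. Matching moments is therefore a quadrature problem in which all weights equal one. Peled (2009) studies such Chebyshev-type rules for probability measures on an interval. Here we need one for the counting measure on the powers of $T$.

**Proposition 1 (Unit-weight quadrature for matrix powers).** *There are $m_0$ and $C_0$, depending only on $T$, with the following property. For $m\ge m_0$, $N\ge C_0m^\nu$ and $N\le k\le\infty$, there are real linear maps $D_0,\dots,D_{N-1}$ on $\mathcal V_1$ such that $\|D_j\|\le2\|T^j\|$ and*
$$\sum_{j<N}D_j^{\otimes i}=\sum_{j<k}(T^j)^{\otimes i},\qquad i=1,\dots,m.\tag{7}$$

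*Proof.* We seek $D_j=e^{s_jH}T^j$ with small real $s_j$. The map $H$ will be chosen so that (7) becomes a scalar interpolation problem. Throughout, $m$ is large.

**Step I) Interpolation nodes.** List the elements of $\Lambda_m$ once each if $T$ is diagonalizable, and $mn_x$ times each otherwise. Call the list $z_1,\dots,z_d$, ordered so that $|z_1|\le\dots\le|z_d|$, and put $\chi(z)=\prod_a(z-z_a)$.

On the generalized eigenspace of $\lambda_a$ we have $T=\lambda_ae^{L_a}$ with $L_a^{n_x}=0$. On a tensor product of $i\le m$ such spaces,
$$T^{\otimes i}=\lambda^\alpha e^L,\tag{8}$$
where $\alpha$ counts the factors and $L$ is the sum of the $L_a$ acting on their own factors. These summands commute, so $L^{mn_x}=0$. In the diagonalizable case $L=0$. Thus $\chi(T^{\otimes i})=0$.

The group in Definition 2 is the product of $\mathbb Z^r$ and a finite group, so $\#\Lambda_m\le Cm^r$. Fix $b\in\mathbb N$ with $|\lambda_1|^b<1/4$. For any $t>0$, the sets
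$$\lambda_1^{bj}\big(\Lambda_m\cap\{t\le|z|\le4t\}\big),\qquad0\le j<m,$$
are disjoint subsets of $\Lambda_{(b+1)m}$. Each therefore has at most $Cm^{r-1}$ elements. Counting repetitions, we obtain
$$d\le Cm^\nu,\qquad\#\{a:\ t\le|z_a|\le4t\}\le Cm^{\nu-1}.\tag{9}$$

**Step II) A logarithm compatible with near-resonances.** Let $\epsilon=e^{-m}$ and
$$\Gamma=\{\gamma\in\mathbb Z^l:\ |\gamma|\le2m,\ |\lambda^\gamma-1|\le5\epsilon\}.$$
We claim that the linear system
$$\gamma\cdot\tau=\operatorname{Arg}\lambda^\gamma\qquad(\gamma\in\Gamma)\tag{10}$$
has a solution $\tau\in\mathbb R^l$ of norm at most $1$.

Choose a maximal linearly independent family $(\gamma_j)$ in $\Gamma$. By Cramer's rule, each $\gamma\in\Gamma$ satisfies $b_0\gamma=\sum_jb_j\gamma_j$, where $b_0\neq0$ and the $b_j$ are integers of modulus at most $(2m)^l$. The number
$$b_0\operatorname{Arg}\lambda^\gamma-\sum_jb_j\operatorname{Arg}\lambda^{\gamma_j}$$
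lies in $2\pi\mathbb Z$ and is $O(m^l\epsilon)$, so it vanishes. It thus suffices to solve (10) for the $\gamma_j$. Cramer's rule, applied to a nonzero integer minor, gives a solution of size $O(m^l\epsilon)$. This proves the claim.

Take the solution of least norm and set $\omega_a=\ln|\lambda_a|+\mathrm i\tau_a$. System (10) is invariant under exchanging the indices of conjugate eigenvalues while changing the sign of $\tau$. The least-norm solution is unique, so conjugate eigenvalues receive conjugate $\omega_a$.

Let $\mathcal O$ be the union of the discs $\{|z-\lambda^\alpha|<2\epsilon|\lambda^\alpha|\}$ over $\alpha\ge0$ with $1\le|\alpha|\le m$. On the disc belonging to $\alpha$, define
$$h(z)=\alpha\cdot\omega+\operatorname{Log}(z/\lambda^\alpha).$$
If the discs of $\alpha$ and $\alpha'$ meet, then $\alpha-\alpha'\in\Gamma$, and the two definitions agree by (10). So $h$ is holomorphic on $\mathcal O$, and $h(\bar z)=\overline{h(z)}$. Since $\operatorname{Re}h(z)=\ln|z|\le\ln\theta$, we have
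$$c\le|h|\le Cm\quad\text{on }\mathcal O.\tag{11}$$

The map $H=h(T)$ is real. It equals $\omega_aI+L_a$ on the generalized eigenspace of $\lambda_a$, so $\|H\|\le C$. In the situation of (8), $h(T^{\otimes i})=(\alpha\cdot\omega)I+L$. Consequently
$$(e^{sH}T^j)^{\otimes i}=e^{s\,h(T^{\otimes i})}\,(T^{\otimes i})^j\qquad(s\in\mathbb R,\ 1\le i\le m).\tag{12}$$

**Step III) A weighted interpolation bound.** Put
$$w_j=|z_{j+1}\cdots z_d|\quad(w_d=1),\qquad\Pi(z)=\prod_{a=1}^d\max(|z|,|z_a|).$$
Then $w_j\le1$ and $w_j|z|^j\le\Pi(z)$ for $0\le j\le d$. Equip vectors $s=(s_0,\dots,s_{d-1})$ with the norm $\|s\|_w=\max_j|s_j|/w_j$.

For $f$ holomorphic on $\mathcal O$, let $\mathcal If$ be the coefficient vector of its Hermite interpolation polynomial of degree less than $d$ at $z_1,\dots,z_d$. We claim that
$$\|\mathcal If\|_w\le e^{Cm^\nu}\sup_{\mathcal O}\,(|f|/\Pi).\tag{13}$$

Newton's form of the interpolant is $\sum_{i=1}^df[z_1,\dots,z_i]\prod_{a<i}(z-z_a)$, where
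$$f[z_1,\dots,z_i]=\frac1{2\pi\mathrm i}\oint\frac{f(\zeta)\,d\zeta}{\prod_{a\le i}(\zeta-z_a)}.$$
We integrate over the boundary of $\bigcup_{a\le i}\{|\zeta-z_a|<\epsilon|z_a|\}$. It lies in $\mathcal O$ and has length at most $2\pi d|z_i|$. Each of its points satisfies $|\zeta|\le2|z_i|$, and $|\zeta-z_a|\ge\epsilon|z_a|$ for all $a\le i$. There are three cases.

- If $a>i$, then $|z_a|\ge\frac12\max(|\zeta|,|z_a|)$.
- If $a\le i$ and $|z_a|\notin[|\zeta|/2,2|\zeta|]$, then $|\zeta-z_a|\ge\frac12\max(|\zeta|,|z_a|)$.
- For the remaining $a$, we have $|\zeta-z_a|\ge\frac\epsilon2\max(|\zeta|,|z_a|)$. By (9), there are at most $Cm^{\nu-1}$ of them.

Multiplying these bounds and using $\epsilon=e^{-m}$ gives
$$w_i\prod_{a\le i}|\zeta-z_a|\ge e^{-Cm^\nu}\,\Pi(\zeta).$$
Since $|z_i|w_i=w_{i-1}$, it follows that
$$|f[z_1,\dots,z_i]|\le e^{Cm^\nu}w_{i-1}\sup_{\mathcal O}\,(|f|/\Pi).$$
For $j<i$, the coefficient of $z^j$ in $\prod_{a<i}(z-z_a)$ has modulus at most $2^d|z_{j+1}\cdots z_{i-1}|=2^dw_j/w_{i-1}$. Summing over $i$ proves (13).

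**Step IV) Contraction.** Take $C_0$ so large that $N\ge d$. For $s\in\mathbb R^d$ define
$$f_s(z)=\frac1{h(z)}\Big(\sum_{N\le j<k}z^j-\sum_{j<d}\big(e^{s_jh(z)}-1-s_jh(z)\big)z^j\Big).$$
By conjugation symmetry, $\mathcal If_s$ is real.

Let $\eta=e^{-C_1m^\nu}$, with $C_1$ so large that $\eta\sup|h|\le1$ and $e^{\eta\|H\|}\le2$. We have $\partial f_s/\partial s_j=-(e^{s_jh}-1)z^j$. For $\|s\|_w,\|s'\|_w\le\eta$, the bounds (11) and $w_j|z|^j\le\Pi(z)$ give
$$|f_s-f_{s'}|\le Cmd\,\eta\,\|s-s'\|_w\,\Pi,\qquad|f_0|\le C\theta^{N-d}\,\Pi .$$
By (13), the map $s\mapsto\mathcal If_s$ is $\frac12$-Lipschitz on this ball once $C_1$ is large enough. Enlarging $C_0$ afterwards ensures $\|\mathcal If_0\|_w\le\eta/2$. The map then has a fixed point $s$ in the ball.

Put $s_j=0$ for $d\le j<N$, and let $D_j=e^{s_jH}T^j$. The function
$$\sum_{j<N}e^{s_jh(z)}z^j-\sum_{j<k}z^j=h(z)\Big(\sum_{j<d}s_jz^j-f_s(z)\Big)$$
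is a holomorphic multiple of $\chi$ on $\mathcal O$. It therefore vanishes at $T^{\otimes i}$ for $1\le i\le m$. By (12), this is (7). Finally, $\|e^{s_jH}\|\le2$ gives the norm bound. ∎

### 4.3. Error Bound

We use a standard smoothing argument to pass from characteristic functions to $\mathcal W_2$.

**Lemma 2 (Smoothing).** *Let $Y,Y'$ be random vectors in $\mathbb R^n$ with $\mathbb E|Y|^4,\mathbb E|Y'|^4\le b$, and suppose $\sup|\varphi_Y-\varphi_{Y'}|\le\delta$ with $0<\delta\le1$. Then $\mathcal W_2(Y,Y')\le C(n,b)\,\delta^{1/(2n+4)}$.*

*Proof.* Add to each vector an independent centered Gaussian with covariance $\sigma^2I$, where $\sigma\le1$. By Fourier inversion, the resulting densities satisfy $|f-f'|\le C\delta\sigma^{-n}$. Their squared Wasserstein distance is at most $2\int|x|^2|f-f'|\,dx$ (Villani, 2009, Theorem 6.15). Splitting the integral at $|x|=1/\sigma$ bounds it by $C(\delta\sigma^{-2n-2}+\sigma^2)$. Removing the Gaussians adds at most $2\sigma\sqrt n$ to the distance. Choose $\sigma=\delta^{1/(2n+4)}$. ∎

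**Theorem 2 (Super-exponential approximation).** *Let Assumptions 1 and 2 hold. For every $p\ge1$ and $k\in\mathbb N\cup\{\infty\}$ there are real matrices $G_0,\dots,G_{p-1}$ such that $\hat S=\sum_{j<p}G_j\tilde W_j$ satisfies*
$$\mathcal W_2(\hat S,S_k)\le C\exp\big(-c\,p^{1+1/\nu}\big),$$
*with $c,C$ independent of $p$ and $k$. For large $p$, all moments of $\hat S$ and $S_k$ up to order $cp^{1/\nu}$ agree. In particular,*
$$e_p\le C\exp\big(-c\,p^{1+1/\nu}\big),$$
*and for large $p$ this bound is achieved by a pair whose cost is exactly $\ell^\star$.*

*Proof.* For $k\le p$ take $\hat S=S_k$. Finitely many values of $p$ can be absorbed into $C$, so let $k>p$ and let $p$ be large. Set
$$q=\lceil p/2\rceil,\qquad N=p-q,\qquad m=\lfloor c_0p^{1/\nu}\rfloor,$$
where $c_0>0$ is small enough that $N\ge C_0m^\nu$. It will be decreased once more below.

**Step I) Construction.** The vectors $V_j=T^{-n_x}\tilde A^{n_x}E\tilde W_{q+j}$ are i.i.d. with values in $\mathcal V_1$. Apply Proposition 1 with $k-q$ in place of $k$, and put
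$$Y=\sum_{j<k-q}T^jV_j,\qquad Y'=\sum_{j<N}D_jV_j,\qquad\hat S=S_q+\tilde A^qY'.$$
Since $q\ge n_x$, we have $S_k=S_q+\tilde A^qY$. Both $Y$ and $Y'$ are independent of $S_q$. By (7), their cumulants, and hence their moments, agree up to order $m$. The same then holds for $S_k$ and $\hat S$.

Minkowski's inequality and Assumption 2 bound the $L^m$ norms of $Y$ and $Y'$ by $e^{Cm}$. Taylor's formula now gives
$$|\varphi_Y(t)-\varphi_{Y'}(t)|\le\big(e^{Cm}|t|\big)^m,\tag{14}$$
with $C$ independent of $c_0$.

For $t\in\mathcal V$, let $t_j=((\tilde A|_{\mathcal V})^*)^jt$, the adjoint being taken in $\mathcal V$. Then
$$|\varphi_{S_k}(t)-\varphi_{\hat S}(t)|=|\varphi_Y(t_q)-\varphi_{Y'}(t_q)|\prod_{j<q}|\varphi_W(E^\top t_j)|.\tag{15}$$

**Step II) Low frequencies.** Since $m\le c_0p$, we can choose $c_0$ so that $e^{Cm}\le\theta^{-q/8}$ in (14). If $|t_q|\le\theta^{q/4}$, then (15) is at most $\theta^{qm/8}$.

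**Step III) High frequencies.** Let $|t_q|>\theta^{q/4}$. From $|t_q|\le C\theta^{q-j}|t_j|$ we get $|t_j|\ge c\,\theta^{-q/4}$ for all $j\le q/2$.

By the definition of $\mathcal V$ and the Cayley–Hamilton theorem, $t\mapsto\max_{0\le i<n_x}|\Sigma^{1/2}E^\top t_i|$ is a norm on $\mathcal V$. Thus every block of $n_x$ consecutive indices in $[0,q/2)$ contains a $j$ with $|\Sigma^{1/2}E^\top t_j|\ge c\,\theta^{-q/4}$. By Assumption 2, (15) is at most
$$2\big(C\theta^{\beta q/4}\big)^{\lfloor q/(2n_x)\rfloor}\le e^{-cp^2}.$$

**Step IV) Conclusion.** Both $S_k$ and $\hat S$ take values in $\mathcal V$ and have uniformly bounded fourth moments. Their characteristic functions differ by at most $\exp(-cp^{1+1/\nu})$, so Lemma 2 gives the error bound. For $k=\infty$, the pair $(\bar x+\hat S,\bar u+K\hat S)$ lies in $\mathcal A_p$, and its distance from $Z^\diamond$ is at most $(1+\|K\|^2)^{1/2}\,\mathcal W_2(\hat S,S_\infty)$. Its cost is $\ell^\star$ as soon as $m\ge2$. ∎

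Theorem 2 uses the same basis and metric as Lemma 6 of Ou et al. (2023), and it does not require diagonalizability. The gain concerns distributions. For the pathwise error $\|S_\infty-\hat S\|$, truncation is an orthogonal projection and cannot be improved.

## 5. Lower Bounds

### 5.1. Optimality of the Exponent

**Assumption 3 (Separated products).** Distinct elements of $\Lambda_m$ are at distance at least $e^{-Cm}$, for all $m\ge1$.

**Lemma 3 (Rational data).** *Assumption 3 holds if $A,B,Q,R$ have rational entries.*

*Proof.* The stabilizing solution $P$ is the only point of a semialgebraic set defined over $\mathbb Q$. Its entries, and hence the $\lambda_a$, are therefore algebraic.

We now use Liouville's argument. Choose an integer $b\ge1$ such that all $b\lambda_a$ are algebraic integers. For distinct $z,z'\in\Lambda_m$, the number $b^m(z-z')$ is a nonzero algebraic integer in a fixed number field. Its conjugates have modulus at most $e^{Cm}$, and their product has modulus at least $1$. ∎

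We also need a large supply of nonzero cumulants $\operatorname{cum}_k(W)$.

**Lemma 4 (Nonvanishing cumulants).** *Let $W$ be scalar and nonconstant. Suppose it is gamma distributed, or sub-Gaussian but not Gaussian. Then there is a set $\mathcal K$ of positive integers such that $\#(\mathcal K\cap[1,m])\ge cm$ for large $m$, and*
$$|\operatorname{cum}_{k+k'}(W)|\ge1\qquad\text{for all }k,k'\in\mathcal K.$$

*Proof.* A gamma law with shape $a$ and scale $b$ has $\operatorname{cum}_k=a\,(k-1)!\,b^k$. In this case, let $\mathcal K$ consist of all large integers.

In the sub-Gaussian case, $F(t)=\mathbb Ee^{t\tilde W}$ is entire and satisfies $|F(t)|\le e^{C|t|^2}$. If it had no zero, Hadamard's factorization theorem would make $W$ Gaussian. Let $t_1,\dots,t_J$ be its zeros of least modulus $t_*$, listed with multiplicity. The function $F'/F-\sum_i(t-t_i)^{-1}$ is holomorphic on a disc of radius greater than $t_*$. Comparing Taylor coefficients gives
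$$\frac{\operatorname{cum}_k(W)}{(k-1)!}=-\sum_{i=1}^Jt_i^{-k}+o(t_*^{-k}).$$

Let $\mathcal K$ consist of all $k\ge k_0$ with $|\operatorname{Arg}t_i^k|\le\pi/6$ for every $i$. For $k,k'\in\mathcal K$, each $t_i^{-k-k'}$ has real part at least $t_*^{-k-k'}/2$. This gives the cumulant bound when $k_0$ is large.

For the density bound, divide the $J$-torus into $12^J$ boxes of side $\pi/6$. One box contains $(\operatorname{Arg}t_i^k)_i$ for at least $12^{-J}m$ integers $k\in[1,m]$. Subtracting the least of them from the others yields at least $12^{-J}m-k_0$ elements of $\mathcal K\cap[1,m]$. ∎

The next proof tests cumulants against the square of a polynomial that vanishes at the coefficients of the approximation. This device goes back to Gaussian quadrature. Arras et al. (2016) use such polynomials for weighted sums of i.i.d. variables, and Ma et al. (2024) use a related rank argument for Gaussian mixtures.

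**Theorem 3 (Matching lower bound).** *Let Assumptions 1 and 3 hold. Let $W$ be scalar and either gamma distributed, or sub-Gaussian but not Gaussian. Then*
$$e_p\ge\exp\big(-C\,p^{1+1/\nu}\big)\qquad\text{for all }p\ge1.$$

*Proof.* Write $v_j=\tilde A^jE$, so that $S_\infty=\sum_jv_j\tilde W_j$. Projecting onto the state and centering do not increase $\mathcal W_2$. It therefore suffices to bound $\delta=\mathcal W_2(Y,S_\infty)$ from below for $Y=\sum_{j<p}G_j\tilde W_j$ with $G_j\in\mathbb R^{n_x}$. We may assume $\delta\le1$.

**Step I) A test polynomial.** Number the eigenvalues so that $\lambda_1,\dots,\lambda_r$ are multiplicatively independent. If $T$ is not diagonalizable, take $\lambda_1$ to be a multiple eigenvalue. This is possible because no eigenvalue is a root of unity.

The first $\dim\mathcal V$ vectors $v_j$ form a basis of $\mathcal V$. Hence every complex sequence obeying the characteristic recurrence of $\tilde A|_{\mathcal V}$ equals $y(v_j)$ for some complex linear form $y$ on $\mathbb R^{n_x}$. We thus obtain $\nu$ forms with
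$$y_a(v_j)=\lambda_a^j\quad(a\le r),\qquad y_{r+1}(v_j)=j\lambda_1^j\quad\text{if }\nu=r+1.$$

Let $\mathcal K$ be as in Lemma 4. There are $\binom{k+\nu-1}{\nu-1}$ monomials $y^\alpha$ of degree $k$. For large $m$, at least $cm^\nu$ monomials therefore have degree in $\mathcal K\cap[1,m]$. Choose $m\le Cp^{1/\nu}$ so that their number exceeds $p$. Some linear combination $g=\sum_\alpha g_\alpha y^\alpha$ of them then satisfies
$$\max_\alpha|g_\alpha|=1,\qquad g(G_j)=0\quad(j<p).$$

**Step II) The polynomial is small at every $v_j$.** Since $\|Y\|\le\|S_\infty\|+1$, we have $\sum_j|G_j|^2\le C$. Symmetrization and Khintchine's inequality give, for $k\ge2$,
$$\|Y\|_{L^k}+\|S_\infty\|_{L^k}\le C\sqrt k\,\|\tilde W\|_{L^k}\le e^{Ck}.$$

Let $F$ be a product of $k$ forms taken from the $y_a$ and their conjugates. Under an optimal coupling, telescoping and Hölder's inequality give $|\mathbb EF(Y)-\mathbb EF(S_\infty)|\le e^{Ck^2}\delta$.

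The joint cumulant of these $k$ forms is a sum of products of moments, indexed by set partitions. The absolute values of its coefficients sum to at most $k^k$. So the joint cumulants for $Y$ and $S_\infty$ also differ by at most $e^{Ck^2}\delta$. By independence, for $k\ge2$ this reads
$$|\operatorname{cum}_k(W)|\,\Big|\sum_{j\ge0}F(v_j)-\sum_{j<p}F(G_j)\Big|\le e^{Ck^2}\delta.$$
Apply this to each term $F=y^\alpha\overline{y^{\alpha'}}$ of $|g|^2$. Lemma 4 and $g(G_j)=0$ yield
$$\sum_{j\ge0}|g(v_j)|^2\le e^{Cm^2}\delta.\tag{16}$$

**Step III) Recovering its coefficients.** By multiplicative independence, distinct monomials give distinct sequences $j^az^j$. Hence
$$u_j:=g(v_j)=\sum_{z\in\mathcal Z}\ \sum_{0\le a<b}g_{a,z}\,j^az^j,\qquad\max|g_{a,z}|=1.$$
Here $\mathcal Z\subset\Lambda_m$ has at most $(m+1)^r$ elements, and $b=1$ if $\nu=r$, while $b=m+1$ otherwise.

The polynomial $\psi(\zeta)=\prod_{z\in\mathcal Z}(\zeta-z)^b$ has degree $d\le(m+1)^\nu$. Let $U(\zeta)=\sum_{j\ge0}u_j\zeta^{-j-1}$, continued as a rational function. Then $\psi U$ is a polynomial of degree less than $d$, with coefficients bounded by $2^d\sup_j|u_j|$.

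The residue of $\zeta^jU(\zeta)$ at $z$ is $z^j\sum_ag_{a,z}j^a$. Substituting $\zeta^j=z^je^{j\operatorname{Log}(\zeta/z)}$ and comparing powers of $j$ gives
$$g_{a,z}=\frac1{a!}\operatorname*{Res}_{\zeta=z}\ \big(\operatorname{Log}(\zeta/z)\big)^a\,U(\zeta).$$

By Assumption 3, the moduli and mutual distances of the points of $\mathcal Z$ are at least $\eta=e^{-Cm}$. On the circle $|\zeta-z|=\eta/2$ we have
$$|\operatorname{Log}(\zeta/z)|\le1,\qquad|\psi|\ge(\eta/2)^d,\qquad|\psi U|\le4^d\sup_j|u_j|.$$
Consequently
$$1\le(8/\eta)^d\sup_j|u_j|\le e^{Cm^{\nu+1}}\sup_j|u_j|.$$
Together with (16) and $\nu\ge1$, this gives $\delta\ge e^{-Cm^{\nu+1}}\ge\exp(-Cp^{1+1/\nu})$. ∎

Combining Theorems 2 and 3 determines the required dimension up to a constant factor.

**Corollary 1 (Optimal PCE dimension).** *Under Assumption 2 and the hypotheses of Theorem 3,*
$$\min\{p:\ e_p\le\delta\}=\Theta\big((\ln(1/\delta))^{\nu/(\nu+1)}\big)\qquad\text{as }\delta\to0.$$

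The value $\nu=n_x$ occurs in every dimension. For instance, take $B=0$, $E=(1,\dots,1)^\top$, and let $A$ be diagonal with the reciprocals of distinct primes as entries.

### 5.2. Truncation and Disturbances with Atoms

The next result shows that a sharper analysis of truncation could not yield Theorem 2. It also shows that the Fourier decay in Assumption 2 cannot simply be omitted.

**Proposition 2 (Exponential barriers).** *Let Assumption 1 hold. Then $c\rho^{2p}\le\mathcal W_2(S_p,S_\infty)\le C\theta^p$. If $W$ has an atom, then moreover $e_p\ge e^{-Cp}$ for all $p\ge1$.*

*Proof.* The upper bound follows from $\|S_\infty-S_p\|=\|\tilde A^pS_\infty\|$.

Choose a complex linear form $y$ of norm one on $\mathcal V$ with $y\circ\tilde A=\lambda y$ and $|\lambda|=\rho$. Extend it by zero on $\mathcal V^\perp$. By the definition of $\mathcal V$, the centered variables $\zeta_j=y(E\tilde W_j)$ are nonconstant. Hence
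$$\mathcal W_2(S_p,S_\infty)\ge\|S_\infty\|-\|S_p\|\ge\frac{\|\tilde A^pS_\infty\|^2}{2\|S_\infty\|}\ge\frac{\rho^{2p}\,\mathbb E|y(S_\infty)|^2}{2\|S_\infty\|}\ge c\rho^{2p}.$$

For the last claim, choose bounded Borel sets $I_0,I_1\subset\mathbb C$ at distance $\Delta>0$, each having probability at least $\eta>0$ under the law of $\zeta_0$. We can generate the $\zeta_j$ as follows. Independently, each index is *active* with probability $2\eta$. At an active index, a fair coin selects between a sample in $I_0$ and a sample in $I_1$. At the other indices we sample from the remaining mixture component.

Fix an integer $b\ge1$ with $\operatorname{diam}(I_0\cup I_1)\,\rho^b/(1-\rho^b)\le\Delta/2$. Condition on everything except the coins at the active indices among $0,b,\dots,(N-1)b$. Different outcomes of these coins give values of $y(S_\infty)=\sum_j\lambda^j\zeta_j$ at distance at least $\rho^{bN}\Delta/2$. So every open disc of radius $\rho^{bN}\Delta/4$ has probability at most
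$$\mathbb E\big[2^{-\#\text{active}}\big]=(1-\eta)^N,$$
where only these $N$ indices are counted.

If $W$ has an atom of mass $a$, every element of $\mathcal A_p$ has an atom of mass at least $a^p$. Choose $N\le Cp$ with $(1-\eta)^N\le a^p/2$. Every coupling with $Z^\diamond$ must then move mass $a^p/2$ over a distance of at least $\rho^{bN}\Delta/4$. ∎

Under Assumptions 1 and 3, the classical scalar disturbances thus fall into three classes.

| Disturbance | Best error $e_p$ for large $p$ |
|---|---|
| Gaussian | $0$ |
| Uniform, beta, gamma | $\exp(-\Theta(p^{1+1/\nu}))$ |
| Any law with an atom, such as Poisson or binomial | $\exp(-\Theta(p))$ |

The first row holds for $p\ge n_x$, because $S_\infty$ is then itself a Gaussian vector in $\mathbb R^{n_x}$.

## 6. Example

We return to the reactor model of Ou et al. (2023, Section 6):
$$A=\begin{bmatrix}1.24&0\\0.12&0.2\end{bmatrix},\quad B=\begin{bmatrix}-0.5\\0.5\end{bmatrix},\quad E=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=I,\quad R=1,$$
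with $W$ uniform on $[0,0.6]$. Here $\kappa=1$. By Theorem 1, every stationary pair satisfies $\mathcal W_2(Z,Z^\diamond)^2\le\ell(Z)-\ell^\star$, and the constant $1$ is optimal.

To find $\nu$, put $a(z)=(z-1.24)(z-0.2)$ and
$$n(z)=a(z)(zI-A)^{-1}B=\tfrac12\,(0.2-z,\ z-1.36)^\top .$$
By the return-difference identity, the closed-loop eigenvalues are the stable roots of $a(z)a(1/z)+n(z)^\top n(1/z)$. With $s=z+1/z$, this gives
$$0.248\,s^2-2.18712\,s+3.611504=0,$$
so $\lambda_1\approx0.642$ and $\lambda_2\approx0.155$.

The entries of $\tilde AE$ sum to $1.56$, so $E$ could be an eigenvector of $\tilde A$ only for the eigenvalue $0.78$. Hence $\mathcal V_1=\mathcal V=\mathbb R^2$.

The discriminant of the quadratic is $12008819264\cdot10^{-10}$. Its first factor lies strictly between $109584^2$ and $109585^2$, so the two roots are conjugate irrationals. A field automorphism exchanging them sends $\lambda_1$ to $\lambda_2^{\pm1}$ and $\lambda_2$ to $\lambda_1^{\pm1}$. A relation $\lambda_1^i=\lambda_2^j$ with positive integers $i,j$ would therefore imply both $i\ln\lambda_1=j\ln\lambda_2$ and $i\ln\lambda_2=j\ln\lambda_1$. This forces $\lambda_1=\lambda_2$, which is false. Thus $\nu=2$.

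The best error is consequently $e_p=\exp(-\Theta(p^{3/2}))$. Accuracy $\delta$ takes $\Theta((\ln(1/\delta))^{2/3})$ terms with optimal coefficients, and $\Theta(\ln(1/\delta))$ terms with truncation.

## 7. Conclusions

The constant $\kappa$ decides whether the stationary LQ problem has a unique solution, and when positive it gives the exact Wasserstein radius of every set of nearly optimal stationary pairs. For regular disturbances, the optimal pair can be approximated super-exponentially fast in the usual PCE basis. For the scalar non-Gaussian disturbances of Corollary 1, and under the separation condition, the exponent $1+1/\nu$ is optimal.

The constants in the approximation bounds have not been optimized, so we make no claim about the gain for small $p$. The lower bounds concern the class $\mathcal A_p$. The optimal exponent for general vector disturbances, or for richer polynomial bases, is not determined here.
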